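# STOCHASTIC PROGRAMS WITH RECOURSE: A SHORT PROOF OF THE GENERAL POSITION THEOREM

Claude

*Autonomous unpublished manuscript*

## I. Introduction

This paper returns to *Stochastic Programs with Recourse: Special Forms* [10], in which Walkup and Wets treat several tractable classes of two-stage programs. We take its main theorem to be Theorem (3.6), which concerns recourse matrices whose columns are almost surely in linear general position. We prove that theorem in full from one elementary bound on basic solutions, and obtain local Lipschitz continuity where [10] asserts continuity. We also show that the same bound gives the omnibus Theorem (2.2) of [10], on fixed recourse with finite variances. No result of [8], [9], or [10] is used.

The program under study is

$$\text{Inf}\quad \bar c x+\mathcal Q(x)\qquad\text{subject to}\quad x\in K_1=\{x\mid Ax=b,\ x\ge 0\}.\tag{1.1}$$

Here $\bar c$ is the finite mean of the first-stage cost, $\mathcal Q(x)=E\{Q(x,\xi)\}$, and

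$$Q(x,\xi)=\inf\{qy\mid Wy=p-Tx,\ y\ge 0\}.\tag{1.2}$$

The random variable $\xi=(q,p,T,W)$ takes values in $R^N$, and $W$ is $m\times n$. The value (1.2) is $+\infty$ if there is no feasible $y$. An expectation is $+\infty$ whenever the positive part of the integrand is not integrable, and $x\in K_1$ is called feasible if $\mathcal Q(x)<+\infty$. The support $\tilde\Xi$ is the smallest closed set of probability 1. The supports of marginal variables are written $\tilde\Xi_q$ and $\tilde\Xi_{pT}$.

Two cones are attached to $W$:

$$\operatorname{pos}W=\{Wy\mid y\ge0\},\qquad \psi(W)=\{\pi W+s\mid \pi\in R^m,\ s\ge 0\}.$$

The second is $\operatorname{pos}[W^T,-W^T,I]$ written in row vectors. Both are finitely generated, hence closed. The second-stage feasibility set is

$$K_2=\{x\mid p-Tx\in\operatorname{pos}W\text{ with probability }1\}.$$

Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. As in [8], the distance $d(C,D)$ between two closed convex cones is the Hausdorff distance between their intersections with the closed unit ball. Let $\Sigma$ be a Borel set of probability 1. The program satisfies the *W-condition relative to* $\Sigma$ if $\operatorname{pos}W$ and $\psi(W)$ are continuous in this metric on $\Sigma\cap\tilde\Xi$, the support relative to $\Sigma$.

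Section II contains the main theorem and its proof. Section III applies the lemma of Section II to fixed recourse and then treats simple recourse.

## II. Stochastic Programs with Recourse Matrix in General Position

Consider the $1\times1$ matrix $W=[w]$, as in example (3.1) of [10]. The cone $\operatorname{pos}W$ jumps at $w=0$, and it is there that the solution of $wy=1$ becomes unbounded. The proof below shows that the cones can jump only where basic solutions become unbounded, and that general position prevents this.

**Definition (2.1).** The columns of $W$ are in *linear general position* if every set of at most $m$ of them is linearly independent. We write $\Sigma$ for the set of $\xi$ whose matrix $W$ has this property.

The next two statements are Theorems (3.5) and (3.6) of [10], with the Lipschitz assertion added. Their proofs close the section.

**Theorem (2.2).** *The set $\Sigma$ is open. It has probability 1 if the distribution of $W$ is absolutely continuous.*

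**Theorem (2.3).** *Suppose $\Sigma$ has probability 1. Then:*

*(a) The cones $\operatorname{pos}W$ and $\psi(W)$ are locally Lipschitz functions on $\Sigma$. In particular, the W-condition holds relative to $\Sigma$.*

*(b) The second-stage feasibility set is*

$$K_2=\bigcap_{\xi\in\Sigma\cap\tilde\Xi}\{x\mid p-Tx\in\operatorname{pos}W\}.$$

In [10] the set $\Sigma$ is divided according to whether $\operatorname{pos}W$ is pointed or is all of $R^m$. Each piece is shown to be open, and an argument on lineality spaces shows that the pieces exhaust $\Sigma$. Continuity on each piece is then taken from the proof of Theorem (3.12) of [9], and (b) rests on Theorem (3.7) of [9]. Later criteria for the continuity of positive hulls and related maps can be found in [4], [5], and [11]. The proof here needs no division into cases, no separation or polarity, and no general continuity criterion.

Its ingredients are classical. Lemma (2.4) is Carathéodory's reduction to a basic solution, with a bound of the type introduced by Hoffman [2]. When $W$ has full row rank, the constant $\kappa(W)$ below is the condition measure $\chi(W^T)$ of Dikin, Stewart, and Todd; see Proposition 2 of [6]. The closest earlier argument known to us is the use of Carathéodory's reduction to bound Lagrange multipliers under Janin's constant rank condition [3]; see Section 4 of [1]. Our contribution is to observe that this one bound controls both cones and so proves the whole theorem.

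**Proof of Theorem (2.2).** Write $W_J$ for the submatrix formed by a set $J$ of columns. Then $\Sigma$ is the set where the product of the polynomials $\det(W_J^TW_J)$, $1\le|J|\le m$, is nonzero. No factor vanishes identically, as one sees by taking distinct coordinate vectors for the columns of $W_J$. The zeros of a nonzero polynomial form a closed set of Lebesgue measure zero. ‖

If the columns in $J$ are independent, $W_J$ has the left inverse $W_J^+=(W_J^TW_J)^{-1}W_J^T$. Put

$$\kappa(W)=\max\{\|W_J^+\|\ :\ J\text{ an independent set of columns}\},$$

where the empty set contributes 0. For a vector $z$, let $\operatorname{supp}z=\{j\mid z_j\neq0\}$.

**Lemma (2.4).** *Let $W$ be any matrix.*

*(i) Every $t\in\operatorname{pos}W$ can be written $t=Wy$ with $y\ge0$ and $|y|\le\kappa(W)|t|$.*

*(ii) Every $q\in\psi(W)$ can be written $q=\pi W+s$ with $s\ge0$ and $|\pi|\le\kappa(W)|q|$. Moreover, $s$ can be taken to vanish wherever the slack vector of any one given representation vanishes.*

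**Proof.** Let $z\ge0$ and let $L$ be a subspace. Suppose some nonzero $v\in L$ has $\operatorname{supp}v\subset\operatorname{supp}z$. Choose the sign of $v$ so that it has a positive entry, and subtract from $z$ the largest multiple of $v$ that leaves $z$ nonnegative. This strictly shrinks $\operatorname{supp}z$. After finitely many such steps no such $v$ remains.

For (i), start from $t=Wy$ with $y\ge 0$, and reduce $y$ in this way with $L=\ker W$. The columns in $J=\operatorname{supp}y$ are then independent, so $y_J=W_J^+t$.

For (ii), start from $q=\rho W+s$ with $s\ge 0$. Reduce $s$ with $L$ the row space of $W$, adjusting $\rho$ to preserve the equation. Let $Z=\{j\mid s_j=0\}$. By the reduction, a row vector annihilating $W_Z$ annihilates $W$. Take a maximal independent subset $J$ of $Z$ and put $\pi=q_JW_J^+$. Then $\pi W_J=q_J=\rho W_J$. Thus $\pi-\rho$ annihilates $W_J$, hence $W_Z$, hence $W$, and so $q=\pi W+s$. ‖

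**Proof of Theorem (2.3).** Let $W$ and $W'$ be any two $m\times n$ matrices, and put $\varepsilon=\kappa(W)\|W-W'\|$. Represent $t\in\operatorname{pos}W$ and $q\in\psi(W)$ as in the lemma, and replace $W$ by $W'$. The resulting points $W'y\in\operatorname{pos}W'$ and $\pi W'+s\in\psi(W')$ satisfy

$$|t-W'y|\le\varepsilon|t|,\qquad |q-(\pi W'+s)|\le\varepsilon|q|.$$

The nearest point of a closed convex cone to a point of the unit ball again lies in the unit ball. Hence, by symmetry in $W$ and $W'$,

$$\max\{d(\operatorname{pos}W,\operatorname{pos}W'),\ d(\psi(W),\psi(W'))\}\le\max\{\kappa(W),\kappa(W')\}\,\|W-W'\|.\tag{2.5}$$

On $\Sigma$ the independent sets are always the same, namely those of size at most $m$. So on $\Sigma$ the function $\kappa$ is the maximum of a fixed finite family of continuous functions, and is therefore locally bounded. This proves (a).

For (b), fix $x$ and let $F=\{\xi\in\Sigma\mid p-Tx\in\operatorname{pos}W\}$. Suppose $\xi_k\in F$ and $\xi_k\to\xi\in\Sigma$. By (i) and the local boundedness of $\kappa$, the equations $W_ky_k=p_k-T_kx$ have a bounded sequence of nonnegative solutions. Any cluster point shows that $\xi\in F$. Thus $F=\Sigma\cap\overline F$.

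If $F$ has probability 1, then $\overline F\supset\tilde\Xi$, so $F\supset\Sigma\cap\tilde\Xi$. The converse holds because $\Sigma\cap\tilde\Xi$ has probability 1. Since $x\in K_2$ exactly when $F$ has probability 1, this proves (b). ‖

We remark that general position served only to keep the family of independent column sets constant. Theorem (2.3) therefore holds, with the same proof, when $\Sigma$ is replaced by any Borel set of probability 1 on which that family is constant.

## III. Stochastic Programs with Fixed Recourse

Let $W$ now be fixed, and write $\kappa=\kappa(W)$ and $\psi=\psi(W)$. The next statement is Theorem (2.2) of [10], whose proof there relies on Theorems (3.14) and (4.5) of [9]. We include it to show that Lemma (2.4) replaces these citations as well. The argument is the usual dual one (compare Chapter 2 of [7]), and we claim no novelty for it.

We use the duality theorem of linear programming in the following form. Suppose $t\in\operatorname{pos}W$. If $\pi W\le q$ has no solution, then $\inf\{qy\mid Wy=t,\ y\ge0\}=-\infty$. Otherwise this infimum is attained and equals $\max\{\pi t\mid \pi W\le q\}$.

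**Theorem (3.1).** *Suppose $W$ is fixed and the components of $\xi$ have finite variances. Then:*

*(a) $K_2$ is closed and convex, and*

$$K_2=\bigcap_{(p,T)\in\tilde\Xi_{pT}}\{x\mid p-Tx\in\operatorname{pos}W\}.$$

*If $\operatorname{pos}W=R^m$, then $K_2$ is the whole space.*

*(b) $\mathcal Q(x)<+\infty$ if and only if $x\in K_2$. Thus the feasible set is $K_1\cap K_2$, and (1.1) is the minimization of $\bar cx+\mathcal Q(x)$ over this set.*

*(c) Suppose that $x\in K_2$ and $\xi\in\tilde\Xi$, or that $\operatorname{pos}W=R^m$. Then $Q(x,\xi)<+\infty$, and $Q(x,\xi)>-\infty$ if and only if $q\in\psi$.*

*(d) If $\tilde\Xi_q\not\subset\psi$, then for each $x\in K_2$ we have $Q(x,\xi)=-\infty$ with positive probability and $\mathcal Q(x)=-\infty$. If $\tilde\Xi_q\subset\psi$, then $Q$ is finite on $K_2\times\tilde\Xi$, and $\mathcal Q$ is finite, convex, and Lipschitz on $K_2$.*

**Proof.** For each $x$ the set $\{(p,T)\mid p-Tx\in\operatorname{pos}W\}$ is closed, so it has probability 1 exactly when it contains $\tilde\Xi_{pT}$. This represents $K_2$ as an intersection of closed convex sets and proves (a). Part (c) follows from (a) and duality, since $\pi W\le q$ is solvable exactly when $q\in\psi$.

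If $x\notin K_2$, then $Q(x,\xi)=+\infty$ with positive probability. If $x\in K_2$, Lemma (2.4)(i) gives $Q(x,\xi)\le\kappa|q||p-Tx|$ almost surely, and this bound is integrable by the Schwarz inequality. This proves (b).

If $\tilde\Xi_q\not\subset\psi$, then $q\notin\psi$ with positive probability, because $\psi$ is closed. The first half of (d) now follows from (b) and (c).

For the second half, suppose $p-Tx\in\operatorname{pos}W$ and $q\in\psi$. Take an optimal $y$ and an optimal dual solution. The dual slack vanishes on $\operatorname{supp}y$. By Lemma (2.4)(ii) we can write $q=\pi W+s$ with $s\ge0$, $sy=0$, and $|\pi|\le\kappa|q|$. Then $\pi(p-Tx)=qy$, so

$$Q(x,\xi)=\max\{\pi(p-Tx)\mid \pi W\le q,\ |\pi|\le\kappa|q|\}.\tag{3.2}$$

(By compactness, (3.2) makes $Q(x,\cdot)$ upper semicontinuous on the closed set where it is finite. Elsewhere it is $+\infty$ or $-\infty$ on Borel sets, so it is measurable.)

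If $\tilde\Xi_q\subset\psi$, then (3.2) holds on $K_2\times\tilde\Xi$, and its constraints do not involve $x$. Hence on $K_2$ the function $Q(\cdot,\xi)$ is convex, is bounded in absolute value by $\kappa|q||p-Tx|$, and has Lipschitz constant $\kappa|q|\,\|T\|$. Both bounds are integrable, and taking expectations completes (d). ‖

Simple recourse is the case $W=[I,-I]$, $q=(q^+,q^-)$. Let $T_i$ be the $i$-th row of $T$, and put $t_i=p_i-T_ix$ and $\xi_{(i)}=(q_i^+,q_i^-,p_i,T_i)$. For completeness we give Propositions (2.7) and (2.8) of [10]. The proof condenses the one given there.

**Proposition (3.3).** *Suppose the recourse is simple, the components of $\xi$ have finite variances, and $q^++q^-\ge0$ almost surely. Then $K_2$ is the whole space and*

$$\mathcal Q(x)=\sum_i E\max\{q_i^+t_i,\,-q_i^-t_i\},$$

*each term being finite, convex, and Lipschitz. If in addition each $\xi_{(i)}$ has an absolutely continuous distribution, then $\mathcal Q$ has the bounded continuous gradient $-\sum_iE\{\pi_iT_i\}$, where $\pi_i=q_i^+$ if $t_i\ge0$ and $\pi_i=-q_i^-$ otherwise.*

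**Proof.** Here $\operatorname{pos}W=R^m$, and the dual constraints are $-q^-\le\pi\le q^+$. So $Q(x,\xi)$ is almost surely the sum of the displayed maxima. The $i$-th maximum is convex in $x$, is integrable at $x=0$, and has the integrable Lipschitz constant $B_i=\max\{|q_i^+|,|q_i^-|\}\,|T_i|$. This gives the first assertion.

Now assume absolute continuity and fix $x$. The hyperplane $t_i=0$ has probability zero. Off it, the $i$-th maximum is affine near $x$ with gradient $-\pi_iT_i$. Dominated convergence with bound $B_i$, applied to the difference quotients and then to these gradients, gives the formula and its continuity. The gradient is bounded by $\sum_iE\{B_i\}$. ‖
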